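# Enclosing the Whole Solution Set for Pseudomonotone Equilibrium Problems and Lipschitz Quasi-Nonexpansive Mappings: Optimal Complexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shrinking extragradient methods build nested sets that contain every solution, yet they approximate only one solution. This paper determines how many evaluations are needed to build a set that contains every solution and whose points all have residual at most $\varepsilon$. The domain is a convex body of fixed dimension $d\ge2$, evaluations are exact, and no error bound is assumed. For $N$ continuous pseudomonotone Lipschitz-type bifunctions, convex in the second variable, and $M$ quasi-nonexpansive mappings with Lipschitz constant $\Lambda>1$, all with fixed known constants, the optimal number is $\Theta(N\varepsilon^{-(d-1)/2}+M\varepsilon^{-(d-1)})$. For $\Lambda=1$ it is $\Theta((N+M)\varepsilon^{-(d-1)/2})$. A deterministic shrinking method attains the upper bounds, and the lower bounds hold for randomized algorithms.

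**Keywords:** equilibrium problem; pseudomonotone bifunction; quasi-nonexpansive mapping; shrinking method; solution set; oracle complexity

## 1. Introduction

Given a closed convex set $C$ and a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli [1] asks for $x^*\in C$ with

$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{1}$$

We write $EP(f,C)$ for its solution set. For pseudomonotone Lipschitz-type bifunctions, Tran et al. [2] solved (1) by iterating the extragradient mapping $E$, defined by

$$\begin{cases}Yx=\operatorname{argmin}\{\rho f(x,y)+\frac12\|y-x\|^2:y\in C\},\\ Ex=\operatorname{argmin}\{\rho f(Yx,y)+\frac12\|y-x\|^2:y\in C\}.\end{cases}\tag{2}$$

For a nonexpansive mapping $U$, Takahashi et al. [3] introduced the shrinking projection method. Its simplest form is

$$\begin{cases}C_0=C,\quad C_{k+1}=\{w\in C_k:\|w-Ux_k\|\le\|w-x_k\|\},\\ x_{k+1}=P_{C_{k+1}}(x_0),\end{cases}\tag{3}$$

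where $P_K$ is the metric projection onto $K$. Following Hieu et al. [4], Khonchaliew et al. [5] studied the set

$$S=\Big(\bigcap_{i=1}^N EP(f_i,C)\Big)\cap\Big(\bigcap_{j=1}^M Fix(T_j)\Big)$$

for pseudomonotone $f_i$ and quasi-nonexpansive $T_j$. They combined (2) and (3) into cyclic and parallel algorithms that converge strongly to $P_S(x_0)$.

The aim in [5] is phrased as finding the solution *set*, and each $C_k$ does contain $S$. However, the $C_k$ need not approach $S$. If $C=[0,1]$, $f=0$, $T\equiv\frac12$ and $x_0=1$, then $0\in C_k$ for all $k$. It is natural to ask what it costs to shrink onto the whole of $S$.

Define the residuals $r_f(x)=\|x-Yx\|$ and $r_T(x)=\|x-Tx\|$. Let $S_\varepsilon$ consist of the points of $C$ at which all $N+M$ residuals are at most $\varepsilon$. We call $X$ an *$\varepsilon$-enclosure* if

$$S\subset X\subset S_\varepsilon.\tag{4}$$

Feinstein et al. [6] computed sets of this kind for the Nash equilibria of games with jointly convex costs.

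The cost of finding *one* approximate solution in finite dimension is well studied. Cutting-plane methods need a number of evaluations polynomial in $d$ and $\ln(1/\varepsilon)$ for nonexpansive mappings [7] and for monotone variational inequalities [8]. Anagnostides et al. [9] used extragradient cuts to extend this to Lipschitz variational inequalities with a Minty solution; see also [10].

On the geometric side, a convex body can be approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-(d-1)/2})$ facets or vertices [11,12]. Adaptive methods reach this order when supporting points can be computed [13,14]. These results do not give (4), because $S$ may be so thin that no point of it is ever found. Points of small residual are no substitute, since their convex hull can contain points of large residual (Remark 2).

We show that, for fixed $d\ge2$ and under the assumptions of Section 2, the optimal cost of (4) per bifunction or mapping is as follows.

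| Data | Exact evaluations |
|---|---|
| pseudomonotone Lipschitz-type bifunction | $\Theta(\varepsilon^{-(d-1)/2})$ |
| nonexpansive mapping | $\Theta(\varepsilon^{-(d-1)/2})$ |
| $\Lambda$-Lipschitz quasi-nonexpansive mapping, any fixed $\Lambda>1$ | $\Theta(\varepsilon^{-(d-1)})$ |

For comparison, a uniform grid has order $\varepsilon^{-d}$ points. We know of no earlier determination of these orders.

In [2,4,5], pseudomonotonicity serves to make $E$ quasi-nonexpansive, so bifunctions and mappings play parallel roles. For the whole solution set their costs differ quadratically. The main new tool is a local test, based on the full pseudomonotonicity assumption, whose accepted points have a convex hull consisting of approximate solutions.

Section 2 gives the assumptions and auxiliary lemmas. Section 3 presents the algorithm and the upper bounds. Section 4 constructs examples that give matching lower bounds.

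## 2. Preliminaries

Throughout, $d\ge2$ and $C\subset\mathbb R^d$ is compact and convex with nonempty interior. After scaling, we assume $\operatorname{diam}C\le1$. The closed unit ball is $B$, and $h(K,u)=\sup_{x\in K}\langle u,x\rangle$, with $h(\emptyset,u)=-\infty$. The symbol $c_d$ denotes positive constants depending only on $d$.

**Definition 1.** *A mapping $T:C\to C$ is quasi-nonexpansive if $Fix(T)\neq\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x\in C$ and $q\in Fix(T)$. It is pseudocontractive if $I-T$ is monotone.*

For $U:C\to C$ and $x\in C$, the *cut* at $x$ is

$$H_U(x)=\{w\in\mathbb R^d:\|w-Ux\|\le\|w-x\|\}.$$

If $Ux\ne x$, this is a halfspace that excludes $x$. By the triangle inequality,

$$\|x-Ux\|\le2\|x-w\|,\quad\forall w\in H_U(x).\tag{5}$$

If $U$ is quasi-nonexpansive, then $Fix(U)=C\cap\bigcap_{x\in C}H_U(x)$, so $Fix(U)$ is closed and convex.

Each bifunction satisfies $f(x,x)=0$ and the following conditions, as in [5].

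- (A1) $f$ is continuous on $C\times C$.
- (A2) $f(x,\cdot)$ is convex for each $x\in C$.
- (A3) $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (A4) $f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2$ on $C$, where $L_1,L_2>0$.

By (A1), $f\le\Gamma$ for some $\Gamma>0$. We fix $0<\rho<\min\{\frac1{2L_1},\frac1{2L_2}\}$ and put

$$\theta=\sqrt{\frac{\rho L_1}{1-\rho L_2}}<1,\qquad\kappa=\frac9{1-\theta}.$$

**Definition 2.** *An instance is admissible if each $f_i$ satisfies (A1)–(A4) and $f_i\le\Gamma$, each $T_j$ is quasi-nonexpansive and $\Lambda$-Lipschitz with $\Lambda\ge1$, and $S\ne\emptyset$. An evaluation at $x\in C$ returns $T_jx$ for one index $j$, or the function $f_i(x,\cdot)$ for one index $i$.*

Algorithms know $C,L_1,L_2,\Gamma,\rho,\Lambda$. They are measurable, use exact arithmetic, and are charged only for evaluations. Our algorithm uses a bifunction only through $E$, and each value of $E$ costs two evaluations.

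**Remark 1.** Let $T:C\to C$ be $\Lambda$-Lipschitz, let $\mu>0$, and put $f_T(x,y)=\mu\langle x-Tx,y-x\rangle$. Then $f_T\le\mu$, and $f_T$ satisfies (A1), (A2) and (A4) with both constants equal to $\mu(1+\Lambda)/2$. If $\rho\mu\le1$, then $Yx=x-\rho\mu(x-Tx)$, so $r_{f_T}=\rho\mu\,r_T$. If $T$ is pseudocontractive, in particular if it is nonexpansive, then $f_T$ satisfies (A3).

The next lemma collects estimates of a standard kind; compare [2,15].

**Lemma 1.** *Let $f$ satisfy (A1)–(A4), and let $x\in C$.*

(i) $\|Ex-w\|^2\le\|x-w\|^2+2\rho f(Yx,w)$ *for all $w\in C$.*

(ii) $r_f(x)\le\|x-Ex\|/(1-\theta)$.

(iii) *There is a point $Jx\in C$ such that $r_f(x)\le10\|x-Jx\|$ and*

$$\tfrac\rho5f(Jx,w)\ge\langle x-Jx,w-Jx\rangle,\quad\forall w\in C.\tag{6}$$

*Moreover, $Fix(E)=EP(f,C)$, and $E$ is quasi-nonexpansive when this set is nonempty.*

**Proof.** For $0<\lambda\le\rho$ and $a\in C$, let $p_\lambda(a)$ minimize $\lambda f(a,\cdot)+\frac12\|\cdot-x\|^2$ over $C$. The point $p=p_\lambda(a)$ is characterized by

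$$\lambda[f(a,w)-f(a,p)]\ge\langle x-p,w-p\rangle,\quad\forall w\in C.\tag{7}$$

Put $b=p_\lambda(a)$ and $c=p_\lambda(b)$. Two applications of (7), together with (A4) at $(a,b,c)$, give

$$\lambda f(b,w)\ge\langle x-c,w-c\rangle+\langle x-b,c-b\rangle-\lambda L_1\|a-b\|^2-\lambda L_2\|b-c\|^2.\tag{8}$$

For $a=x$ and $\lambda=\rho$, twice the right side equals

$$\|c-w\|^2-\|x-w\|^2+(1-2\rho L_1)\|x-b\|^2+(1-2\rho L_2)\|b-c\|^2.$$

This proves (i). Taking $w=b$ in (8) yields

$$(1-\lambda L_2)\|b-c\|^2\le\lambda L_1\|a-b\|^2.\tag{9}$$

Hence $\|Yx-Ex\|\le\theta\|x-Yx\|$, which gives (ii).

For (iii), take $\lambda=\rho/5$, $a_0=x$ and $a_{k+1}=p_\lambda(a_k)$. By (9), each step is at most one third as long as the previous one. Thus $a_k$ converges to a point $Jx$ with $\|Jx-a_1\|\le\frac12\|x-a_1\|$. Passing to the limit in (7) gives (6).

Put $\alpha=x-a_1$ and $\beta=x-Yx$. Apply (7) to $a_1$ with $w=Yx$, and to $Yx$ with $w=a_1$. Five times the first inequality plus the second gives

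$$0\ge\langle5\alpha-\beta,\alpha-\beta\rangle\ge(5\|\alpha\|-\|\beta\|)(\|\alpha\|-\|\beta\|).$$

Therefore $r_f(x)\le5\|\alpha\|\le10\|x-Jx\|$.

Finally, (7) shows that $Yx=x$ exactly when $x\in EP(f,C)$. With (ii), this gives $Fix(E)=EP(f,C)$. Quasi-nonexpansiveness follows from (i) and (A3). □

We need three classical facts. By the centroid of a convex set of zero volume we mean any of its points.

**Lemma 2.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex.*

(i) (Grünbaum [16]) *A compact convex subset of $K$ that excludes the centroid of $K$ has volume at most $(1-1/e)\operatorname{vol}K$.*

(ii) (John; see [17]) *If $K$ has nonempty interior, then $c+AB\subset K\subset c+nAB$ for some point $c$ and some symmetric positive definite matrix $A$.*

(iii) (Steiner; see [17]) *For $t\ge0$, $\operatorname{vol}(K+tB)$ is a polynomial in $t$ of degree $n$, whose coefficients are nonnegative and nondecreasing in $K$.*

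For a point $x$ outside a nonempty compact convex set $Q$, put $u(x,Q)=(x-P_Qx)/\|x-P_Qx\|$. The next lemma adapts the packing of points and normals in [11,12,14] to approximate support values.

**Lemma 3.** *Let $n\ge1$ and $0<\eta\le R/5$. Let*

$$Q_0\subset\dots\subset Q_m\subset K_m\subset\dots\subset K_0$$

*be nonempty compact convex sets in a ball of radius $R$ in $\mathbb R^n$. Suppose that for each $k<m$ there is $x_k\in K_k$ with $\operatorname{dist}(x_k,Q_k)\ge5\eta$ such that $u_k=u(x_k,Q_k)$ satisfies*

$$h(K_{k+1},u_k)\le h(Q_{k+1},u_k)+\eta.$$

*Then $m\le c_n(R/\eta)^{(n-1)/2}$.*

**Proof.** Scale so that $R=1$. Put $q_k=P_{Q_k}x_k$, so that $h(Q_k,u_k)=\langle u_k,q_k\rangle$.

Say that $k$ has type I if $h(Q_{k+1},u_k)\ge\langle u_k,q_k\rangle+2\eta$, and then let $v_k$ maximize $\langle u_k,\cdot\rangle$ on $Q_{k+1}$. Otherwise $k$ has type II, and $v_k=q_k$. In both cases,

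$$v_k\in Q_{k+1},\qquad h(K_{k+1},u_k)\le\langle u_k,v_k\rangle+3\eta.\tag{10}$$

Set $b_k=v_k+u_k$, and let $j<k$.

If both indices have type I, then $\langle u_k,v_k-v_j\rangle\ge2\eta$ and $\langle u_j,v_j-v_k\rangle\ge-\eta$. Hence

$$\|b_j-b_k\|^2\ge2\langle u_j-u_k,v_j-v_k\rangle\ge2\eta.$$

If both have type II, then $\langle u_k,v_k-v_j\rangle\ge0$. Since $v_k+5\eta u_k\in K_k\subset K_{j+1}$, (10) gives

$$\langle u_j,v_j-v_k\rangle\ge5\eta\langle u_j,u_k\rangle-3\eta=2\eta-\tfrac52\eta\|u_j-u_k\|^2.$$

Hence $\|b_j-b_k\|^2\ge4\eta+(1-5\eta)\|u_j-u_k\|^2\ge4\eta$.

Thus the balls of radius $\sqrt\eta/2$ centered at the $b_k$ of one type are disjoint. By (10), $1-3\eta\le\operatorname{dist}(b_k,Q_m)\le1$. The balls therefore lie in the shell

$$\{b:1-3\eta-\tfrac12\sqrt\eta\le\operatorname{dist}(b,Q_m)\le1+\tfrac12\sqrt\eta\},$$

whose volume is at most $c_n\sqrt\eta$ by Lemma 2 (iii). Comparing volumes proves the lemma. □

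## 3. Main Result

An intersection of $\varepsilon$-enclosures for the individual bifunctions and mappings is an $\varepsilon$-enclosure for the family. We may therefore treat them one at a time. The main difficulty is the following.

**Remark 2.** On $[0,1]$, let $f(x,y)=x(1-x+t)(y-x)$ with $0<t\le1$. This bifunction satisfies (A1)–(A4) with $L_1=L_2=1$. Both endpoints have residual at most $\rho t$, while the midpoint has residual at least $\rho/4$. Thus arbitrarily small residuals do not control convex combinations.

We replace the residual check by a stronger test. It runs the classical method of centroids (see [18]) inside a small ball. Let $f$ satisfy (A1)–(A4) with $f\le\Gamma$ and $EP(f,C)\ne\emptyset$. For $0<\delta\le1/15$, put

$$\tau=\frac{\delta^4}{2+\rho\Gamma},\qquad n_0=\Big\lceil3d\ln\frac1{\delta\tau}\Big\rceil.$$

**Local Test** (at a point $v\in\mathbb R^d$)

**Initialization.** Put $W_0=C$ and $k=0$.

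**Step 1.** If $\operatorname{dist}(v,W_k)>\delta$, *reject* $v$ and return $W_k$. Otherwise, if $k=n_0$, *accept* $v$.

**Step 2.** Let $x_k$ be the centroid of $W_k\cap(v+2\delta B)$. If $Ex_k=x_k$, *accept* $v$.

**Step 3.** Put $W_{k+1}=W_k\cap H_E(x_k)$, increase $k$ by one, and go to Step 1.

Each $W_k$ contains $EP(f,C)$. The test starts afresh from $C$ because its analysis requires all cuts to come from points near $v$.

For $s\ge0$, define the convex set

$$G(s)=\{v\in\mathbb R^d:\langle x-Jx,v-Jx\rangle\le s\|x-Jx\|\text{ for all }x\in C\text{ with }\|x-Jx\|\ge\delta\}.$$

Neither $J$ nor $G(s)$ is ever computed. Clearly $G(s)+s'B\subset G(s+s')$. By (6) and (A3), $EP(f,C)\subset G(0)$. Taking $v=x$ in the definition and using Lemma 1 (iii), we obtain

$$r_f(x)\le10s\quad\text{whenever }x\in C\cap G(s)\text{ and }s\ge\delta.\tag{11}$$

**Lemma 4.** *Let $x\in C$, $z=Jx$ and $g=x-z$, with $\|g\|\ge\delta$. If $w\in C$ and $\langle g,w-z\rangle\ge\delta\|g\|$, then*

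$$f(w,a)<0,\quad\forall a\in z+\tau(C-z).$$

**Proof.** Put $\lambda=\rho/5$ and $b=a+\delta^2(w-a)\in C$. By convexity,

$$f(a,b)\le\delta^2f(a,w),\qquad f(z,a)\le\tau\Gamma.$$

We have $\|g\|\le1$, $\|a-z\|\le\tau$ and $\|a-b\|\le\delta^2$. By (6),

$$\lambda f(z,b)\ge\delta^2\langle g,w-z\rangle+(1-\delta^2)\langle g,a-z\rangle\ge\delta^4-\tau.$$

Apply (A4) at $(z,a,b)$. Since $\lambda L_1,\lambda L_2<1/10$,

$$\lambda\delta^2f(a,w)\ge\delta^4-\tau-\lambda\Gamma\tau-\frac{\tau^2+\delta^4}{10}\ge\frac9{10}\delta^4-\Big(\frac{11}{10}+\frac{\rho\Gamma}5\Big)\tau\ge\frac7{20}\delta^4.$$

Thus $f(a,w)>0$, and (A3) forces $f(w,a)<0$. □

**Lemma 5.** *Every point accepted by the Local Test belongs to $G(\kappa\delta)$.*

**Proof.** If $v$ is accepted in Step 2, then $v\in EP(f,C)+2\delta B\subset G(2\delta)$.

Otherwise, there is $p\in W_{n_0}$ with $\|p-v\|\le\delta$. Then

$$p+\delta(W_{n_0}-p)\subset W_{n_0}\cap(v+2\delta B).$$

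Each cut has excluded the corresponding centroid. By Lemma 2 (i) and $1-1/e<e^{-1/3}$,

$$\operatorname{vol}W_{n_0}\le\delta^{-d}(1-1/e)^{n_0}\operatorname{vol}C<\tau^d\operatorname{vol}C.\tag{12}$$

For $k<n_0$, we have $p\in H_E(x_k)$ and $\|x_k-p\|\le3\delta$. By (5) and Lemma 1 (ii),

$$\|Yx_k-v\|\le\frac{6\delta}{1-\theta}+2\delta\le(\kappa-1)\delta.$$

Suppose that $v\notin G(\kappa\delta)$. Then there are $z=Jx$ and $g=x-z$ with $\|g\|\ge\delta$ and $\langle g,v-z\rangle>\kappa\delta\|g\|$. Consequently, Lemma 4 applies to $w=Yx_k$ for every $k<n_0$.

By Lemma 1 (i), each cut $H_E(x_k)$ then contains $z+\tau(C-z)$. This set lies in $C$, hence in $W_{n_0}$. Its volume is $\tau^d\operatorname{vol}C$, which contradicts (12). □

We can now state the algorithm. To *query* $x$ means to compute $Ux$ and replace the current outer set $X$ by $X\cap H_U(x)$. To *add* a point to $Q$ means to replace $Q$ by the convex hull of $Q$ and that point. Step 1 is a standard rounding procedure; compare [19].

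**SEM Algorithm** (Shrinking Enclosure Method)

**Initialization.** Let $0<\varepsilon\le1$ and $X=C$. For a bifunction, put $U=E$ and $\delta=\varepsilon/(30\kappa)$. For a mapping, put $U=T$ and $\delta=\varepsilon/(\Lambda+3)$.

**Step 1 (rounding).** If $X$ lies within distance $\delta$ of a hyperplane $\Pi$, go to Step 3 for a mapping and to Step 4 for a bifunction. Otherwise choose $c+AB\subset X\subset c+dAB$ and query the points $c\pm\frac12Ae_l$, $l=1,\dots,d$. If they are all fixed by $U$, let $Q$ be their convex hull and go to Step 2. If not, repeat Step 1.

**Step 2 (thick case).** Keep the same cuts, but measure distances and inner products in the coordinates $2\sqrt d\,A^{-1}(x-c)$. Put $R=2d^{3/2}$ and $\eta=R/10$.

(a) While some $x\in X$ has $\operatorname{dist}(x,Q)>5\eta$, put $u=u(x,Q)$ and perform the following *round*. As long as $h(X,u)>h(Q,u)+\eta$, query the centroid of

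$$Z=\{w\in X:\langle u,w\rangle\ge h(Q,u)+\eta/2\},$$

and add it to $Q$ if it is fixed by $U$.

(b) If $5\eta\le\delta$, output $X$. Otherwise halve $\eta$ and return to (a).

**Step 3 (thin case, mapping).** Choose a maximal $\delta$-separated subset of $X$, query all its points, and output $X$.

**Step 4 (thin case, bifunction).** Translate so that $0\in\Pi$, let $\pi=P_\Pi$, and put $Q=\emptyset$. A *round* in a unit direction $u\in\Pi$ is the following. As long as

$$V=\{w\in X:\langle u,w\rangle\ge h(Q,u)+3\delta\}$$

is nonempty, apply the Local Test to the centroid $v$ of $V+\delta B$.

- If $v$ is rejected, intersect $X$ with the returned set.
- If $v$ is accepted, add to $Q$ a point $v'\in V$ with $\|v-v'\|\le\delta$.

Perform one round in an arbitrary direction. Then, while some $x\in\pi X$ has $\operatorname{dist}(x,\pi Q)>15\delta$, perform a round in the direction $u(x,\pi Q)$. Output $X$.

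**Theorem 1.** *For an admissible instance consisting of one bifunction or one mapping, the SEM Algorithm terminates with an $\varepsilon$-enclosure. The output is the intersection of $C$ with finitely many cuts.*

(i) *For a bifunction, with $\delta=(1-\theta)\varepsilon/270$, the number of evaluations is at most*

$$c_d\Big(\delta^{-(d-1)/2}+\delta^{-(d-2)/2}\,\ln\frac1\delta\,\ln\frac{2+\rho\Gamma}\delta\Big).$$

*For fixed $d,L_1,L_2,\rho,\Gamma$, this is $O(\varepsilon^{-(d-1)/2})$.*

(ii) *For a mapping, the number of evaluations is at most $c_d(\Lambda/\varepsilon)^{d-1}$.*

**Proof.** Put $\Omega=Fix(U)$. The set $X$ changes only through cuts, so $\Omega\subset X$ at all times. We examine the four steps in turn.

*Step 1.* If $X$ is not within $\delta$ of a hyperplane, then every eigenvalue of $A$ exceeds $\delta/d$. Hence $\operatorname{vol}X\ge(\delta/d)^d\operatorname{vol}B$.

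If a queried point $x$ is not fixed, its cut removes at least half of the ellipsoid $x+\frac12AB\subset c+AB$. Thus each repetition removes at least the fraction $\frac12(2d)^{-d}$ of the volume of $X$. Since $\operatorname{vol}C\le\operatorname{vol}B$, Step 1 makes at most $c_d\ln(1/\delta)$ queries.

*Step 2.* In the new coordinates we have, throughout this step,

$$B\subset Q\subset\Omega\subset X\subset RB.$$

Each execution of (a) begins with $X\subset Q+10\eta B$ and ends with $X\subset Q+5\eta B$.

We claim that a round makes at most $c_d$ queries. Let $X^0,Q^0,Z^0$ be the sets at its start. The set $Z^0$ has positive volume, and the sets $Z$ decrease during the round. A fixed centroid raises $h(Q,u)$ by at least $\eta/2$. Since

$$h(Q,u)\le h(X^0,u)\le h(Q^0,u)+10\eta,$$

this happens at most 20 times. Every other query multiplies $\operatorname{vol}Z$ by at most $1-1/e$.

It remains to bound $\operatorname{vol}Z$ from below while the round continues. Since $B\subset Q^0$, we have $X^0\subset(1+10\eta)Q^0$. So for $w\in Z^0$, the point $w'=w/(1+10\eta)$ lies in $Q^0\subset X$, and

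$$\langle u,w'\rangle\ge h(Q^0,u)-10\eta R\ge h(Q,u)-10\eta(R+1).$$

Choose $p\in X$ with $\langle u,p\rangle>h(Q,u)+\eta$, and put $t=1/(20R+22)$. Then $(1-t)p+tw'\in Z$ for every $w\in Z^0$. As $10\eta\le R$,

$$\operatorname{vol}Z\ge\Big(\frac t{1+R}\Big)^d\operatorname{vol}Z^0.$$

This proves the claim.

Apply Lemma 3, with the successive sets $X$ as the $K_k$. It shows that (a) performs at most $c_d\eta^{-(d-1)/2}$ rounds. The last value of $\eta$ exceeds $\delta/10$, so summing the geometric series gives at most $c_d\delta^{-(d-1)/2}$ queries.

Since $\|A\|\le\frac12$, returning to the original coordinates does not increase distances. The output thus satisfies $X\subset\Omega+\delta B$. By (5), $\|x-Ux\|\le2\delta$ on $X$. This gives $X\subset S_\varepsilon$, directly for a mapping and by Lemma 1 (ii) for a bifunction.

*Step 3.* The balls of radius $\delta/2$ around the chosen points have disjoint interiors. They lie in a cylinder of radius $2$ and height $3\delta$, so there are at most $c_d\delta^{-(d-1)}$ queries.

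Let $x$ belong to the output, and choose a queried point $x'$ with $\|x-x'\|\le\delta$. Since $x\in H_T(x')$, (5) gives $\|x'-Tx'\|\le2\delta$. Hence $\|x-Tx\|\le(\Lambda+3)\delta=\varepsilon$. This completes the proof of (ii).

*Step 4.* Within a round the sets $V+\delta B$ decrease, and each test removes the centroid $v$. Indeed, after a rejection we have $\operatorname{dist}(v,X)>\delta$. After an acceptance, every point $w$ of the new set $V+\delta B$ satisfies

$$\langle u,w\rangle\ge\langle u,v'\rangle+2\delta\ge\langle u,v\rangle+\delta.$$

While $V\neq\emptyset$, the volume of $V+\delta B$ lies between $\delta^d\operatorname{vol}B$ and $2^d\operatorname{vol}B$. A round therefore ends after at most $c_d\ln(1/\delta)$ tests, each costing at most $2n_0$ evaluations. At its end, $Q\ne\emptyset$ and $h(X,u)<h(Q,u)+3\delta$.

A point of $Q$ may later be cut out of $X$, so we apply Lemma 3 to the sets

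$$\pi Q\subset K=\pi\operatorname{conv}(X\cup Q),$$

recorded at the end of each round. The sets $K$ decrease, because each new point of $Q$ is taken from the current $X$. At the end of a round in the direction $u$, we have $h(K,u)\le h(\pi Q,u)+3\delta$. Lemma 3, with $n=d-1$, $R=1$ and $\eta=3\delta$, bounds the number of rounds by $c_d\delta^{-(d-2)/2}$. This gives the second term in (i).

Finally, Lemma 5 and convexity give $Q\subset G((\kappa+1)\delta)$. At termination $\pi X\subset\pi Q+15\delta B$, and both $X$ and $Q$ lie within $\delta$ of $\Pi$. Since $\kappa\ge9$,

$$X\subset Q+17\delta B\subset G((\kappa+18)\delta)\subset G(3\kappa\delta).$$

By (11), $r_f\le30\kappa\delta=\varepsilon$ on $X$. □

**Corollary 1.** *For fixed $d$ and $\Lambda$, an $\varepsilon$-enclosure of the fixed point set of a $\Lambda$-Lipschitz pseudocontractive mapping $T:C\to C$ can be found with $O(\varepsilon^{-(d-1)/2})$ evaluations. In particular, this holds for nonexpansive mappings.*

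**Proof.** By Brouwer's theorem, $Fix(T)\ne\emptyset$. Apply Theorem 1 (i) to the bifunction $f_T$ of Remark 1, with $\mu=1$, $\rho=1/(2+2\Lambda)$ and accuracy $\rho\varepsilon$. □

**Remark 3.** Enclosures converge to $S$ in the Hausdorff metric as $\varepsilon\to0$. Indeed, if $x_k\in S_{\varepsilon_k}$ and $\varepsilon_k\to0$, then (7) and continuity place every cluster point of $\{x_k\}$ in $S$, and $C$ is compact.

## 4. Worst-Case Examples

This section shows that the orders in Theorem 1 cannot be improved on any convex body $C$. A randomized algorithm *succeeds* on a class if, for each instance in the class, it outputs an $\varepsilon$-enclosure with probability at least $2/3$. Its output need not be convex. We use a standard indistinguishability argument; compare [18].

**Lemma 6.** *Let $\mathcal I_0,\mathcal I_1,\dots,\mathcal I_m$ be instances such that, for each $l\ge1$, some solution of $\mathcal I_0$ has a residual greater than $\varepsilon$ in $\mathcal I_l$. Suppose that every evaluation outside an exceptional set distinguishes at most one $\mathcal I_l$ from $\mathcal I_0$.*

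*Suppose that an algorithm succeeds on these instances with at most $n$ evaluations, and that its run on $\mathcal I_0$ makes an exceptional evaluation with probability at most $1/6$. Then $n\ge m/6$.*

**Proof.** Choose $l\in\{1,\dots,m\}$ uniformly, and run the algorithm on $\mathcal I_0$ and $\mathcal I_l$ with the same random seed. The runs differ with probability at most $1/6+n/m$. Both are correct with probability at least $1/3$, and in that case their outputs differ. □

We also consider the following weakening of (A3), which is enough to make $E$ quasi-nonexpansive:

- (A3′) $f(y,q)\le0$ for all $y\in C$ and $q\in EP(f,C)$.

**Theorem 2.** *Fix $C,L_1,L_2,\Gamma,\rho$. There are $c,\varepsilon_0>0$, independent of $N,M,\Lambda$, such that the following hold for $0<\varepsilon\le\varepsilon_0$ and every randomized algorithm making at most $n$ evaluations.*

(i) *If it succeeds on all admissible instances with $\Lambda=1$, then $n\ge c(N+M)\varepsilon^{-(d-1)/2}$.*

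(ii) *If it succeeds on all admissible instances for a given $\Lambda>1$, and $\varepsilon\le\varepsilon_0(\Lambda-1)$, then*

$$n\ge cM\Big(\frac{\Lambda-1}\varepsilon\Big)^{d-1}.$$

(iii) *If it succeeds on all instances that are admissible with (A3′) in place of (A3), then $n\ge cN\varepsilon^{-(d-1)}$.*

**Proof.** Translate so that $aB\subset C$ for some $a>0$. We first take all $f_i=0$ and construct the mappings.

*Nonexpansive mappings.* Let $2\varepsilon\le a$ and $D=aB$. For a unit vector $u$, put

$$D_u=\{x\in D:\langle u,x\rangle\le a-2\varepsilon\}.$$

The cap $D\setminus D_u$ lies within $2\sqrt{a\varepsilon}$ of $au$. Hence we can choose at least $c_d(a/\varepsilon)^{(d-1)/2}$ directions whose caps are pairwise disjoint.

In $\mathcal I_0$, let every $T_j$ equal $P_D$. For each index $j$ and each chosen $u$, form an instance by replacing only $T_j$ with $P_{D_u}$. All these instances have the solution $0$. The point $au$ solves $\mathcal I_0$ and has residual $2\varepsilon$ in the modified instance.

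Moreover, $P_{D_u}x=P_Dx$ unless $P_Dx$ lies in the cap, so an evaluation distinguishes at most one instance. Lemma 6 gives $n\ge cM\varepsilon^{-(d-1)/2}$.

*A hidden hyperplane.* Let $\Lambda>1$, $\sigma=(\Lambda-1)/3$ and $\gamma=\min\{\sigma,\frac12\}$. Starting with $I_0=[0,a/2]$, divide $I_k$ into five equal closed intervals. Let $I_{k+1}$ be the second or the fourth, according to an independent fair coin. The intervals shrink to a point $\omega$ whose distribution has no atoms.

Let $\varphi_k(s)$ be $s-P_{I_k}s$ truncated to the range $[-|I_k|,|I_k|]$, and put

$$\varphi=\gamma\sum_{k\ge0}2^{-k-1}\varphi_k.$$

This function is nondecreasing and $\gamma$-Lipschitz, and it vanishes exactly at $\omega$. Writing $x_d$ for the last coordinate of $x$, define

$$T^0x=P_C\big(x-\varphi(x_d)e_d\big).$$

The mapping $T^0$ is nonexpansive and fixes every point of $C\cap\{x_d=\omega\}$. In $\mathcal I_0$, let every $T_j$ equal $T^0$.

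We claim that the algorithm almost surely makes no evaluation on the hyperplane $\{x_d=\omega\}$. If $s\notin I_k$ and $l>k$, then $\varphi_l(s)=\pm|I_l|$, with the sign determined by the side of $I_k$ on which $s$ lies. Thus $\varphi(s)$ depends only on $s$ and $I_0,\dots,I_k$. For fixed $s$, it therefore takes only countably many values as $\omega\ne s$ varies.

Fix the seed of the algorithm. By induction on the number of evaluations, the points evaluated up to and including the first one on the hyperplane belong to a countable set independent of $\omega$. Hence the hyperplane is hit for only countably many $\omega$, which proves the claim.

By Fubini's theorem, we can fix $\omega$ so that the hyperplane is missed for almost every seed. Since there are at most $n$ evaluations, for all sufficiently small $w>0$ the probability of an evaluation in the slab $\{|x_d-\omega|<w\}$ is at most $1/6$. These will be the exceptional evaluations.

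*Quasi-nonexpansive perturbations.* Assume $\varepsilon\le a\gamma/8$. Put $\ell=8\varepsilon/(a\sigma)$, so that $\sigma\ell\le\gamma$. Take $w\le\ell$ as above, and let $q=\omega e_d$. Choose a maximal $2\ell$-separated set of points $z$ in

$$\{z:z_d=\omega,\ a/4\le\|z-q\|\le a/2\}\subset C.$$

It has at least $c_d(a/\ell)^{d-1}$ elements. For each such $z$, define

$$b_z(x)=\sigma\max\{0,\ w-|x_d-\omega|,\ \ell-\|x-z\|\},$$

$$T^zx=P_C\big(x-\varphi(x_d)e_d-b_z(x)(x-q)\big).$$

The function $b_z$ is $\sigma$-Lipschitz and takes values in $[0,\sigma\ell]$. Since $\|x-q\|\le1$ on $C$, the Lipschitz constant of $T^z$ is at most $1+\gamma+\sigma+\sigma\ell\le\Lambda$.

Write $\varphi(x_d)=\nu(x_d-\omega)$, where $0<\nu\le\gamma$ if $x_d\ne\omega$, and $\nu=0$ otherwise. Before the projection, $T^z$ multiplies the first $d-1$ coordinates of $x-q$ by $1-b_z(x)$ and the last by $1-b_z(x)-\nu$. Both factors lie in $[0,1]$. Off the hyperplane $\nu>0$, and on it $b_z>0$. Hence

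$$\|T^zx-q\|<\|x-q\|\quad\text{for all }x\in C\setminus\{q\}.$$

Also $T^zq=q$. Thus $Fix(T^z)=\{q\}$, and $T^z$ is quasi-nonexpansive.

For each pair $(j,z)$, form an instance by replacing only $T_j$ with $T^z$. It is admissible, with solution $q$. The point $z$ solves $\mathcal I_0$, whereas

$$\|z-T^zz\|=\sigma\ell\|z-q\|\ge2\varepsilon.$$

Outside the slab, $T^z$ differs from $T^0$ only in the open ball of radius $\ell$ around $z$, and these balls are disjoint. Lemma 6 gives $n\ge c_dM(a/\ell)^{d-1}$, which proves (ii).

*Bifunctions.* Now take all $T_j=I$, and put $\mu=\frac12\min\{L_1,L_2,\Gamma\}$. By Remark 1, each $2$-Lipschitz mapping $T$ gives a bifunction $f_T\le\Gamma$ that satisfies (A1), (A2) and (A4) with the prescribed constants. Its residual is $\rho\mu\,r_T$, and evaluating it is equivalent to evaluating $T$.

We apply the preceding constructions to $N$ such bifunctions, with $\varepsilon/(\rho\mu)$ in place of $\varepsilon$. In the first construction the mappings are nonexpansive, so (A3) holds and $n\ge cN\varepsilon^{-(d-1)/2}$. Together with the bound involving $M$, this proves (i).

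In the second construction, take $\Lambda=2$. For $q\in EP(f_T,C)=Fix(T)$, quasi-nonexpansiveness gives

$$f_T(y,q)\le-\tfrac\mu2\|y-Ty\|^2\le0.$$

Thus (A3′) holds, and (iii) follows. □

Combining Theorem 1, Corollary 1 and Theorem 2 gives the exact order.

**Theorem 3.** *Fix $d\ge2$ and $C,L_1,L_2,\Gamma,\rho,\Lambda$. For all sufficiently small $\varepsilon$, the least worst-case number of evaluations needed to find an $\varepsilon$-enclosure of an admissible instance is*

$$\begin{cases}\Theta\big((N+M)\,\varepsilon^{-(d-1)/2}\big)&\text{if }\Lambda=1,\\[2pt]\Theta\big(N\varepsilon^{-(d-1)/2}+M\varepsilon^{-(d-1)}\big)&\text{if }\Lambda>1.\end{cases}$$

*The implied constants do not depend on $N$, $M$ or $\varepsilon$. The orders are the same for deterministic algorithms and for randomized algorithms with success probability $2/3$.*

**Remark 4.** In [5], the mappings need only be quasi-nonexpansive with $I-T_j$ demiclosed at $0$. That class contains the mappings above for every $\Lambda$. Letting $\Lambda\to\infty$ in Theorem 2 (ii) shows that, for $M\ge1$ and $\varepsilon\le\varepsilon_0$, no fixed number of evaluations suffices on it. Some quantitative assumption on the mappings is therefore necessary.

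## 5. Conclusions

In fixed dimension, the cuts of the shrinking extragradient method can enclose the whole solution set at the optimal order of cost, provided that they are taken at suitable points. For a pseudomonotone Lipschitz-type problem, this order is the one needed to describe a convex body within $\varepsilon$. For a quasi-nonexpansive mapping with any fixed Lipschitz constant above one, the exponent doubles. Theorem 2 (iii) shows that the smaller exponent cannot be obtained from quasi-nonexpansiveness of the extragradient mapping alone.

These results count exact evaluations only. They do not bound the cost of the geometric computations, and the dependence of the constants on $d$ has not been optimized. Inexact evaluations and the transition as $\Lambda\downarrow1$ together with $\varepsilon\downarrow0$ remain to be studied.
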